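\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\hh}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\I}{\mathrm{I}}

\title{A short proof and a correction of the truncation error bound\\
for verified eigenvalue computations\\
with complex moments and the Rayleigh--Ritz procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imakura, Morikuni, and Takayasu enclose the eigenvalues in an interval of a regular Hermitian pencil $zB-A$, with $B$ positive semidefinite and no eigenvalue at an end point, by applying the Rayleigh--Ritz procedure to complex moments computed by the $N$-point trapezoidal rule.
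Their main theorem bounds the truncation error by a multiple of $q^{2N}$, where $q<1$ is the radius of the interval divided by the distance from its center to the other eigenvalues.
We give a short proof of a sharper form of this bound for even $N$ and of a corrected form for odd $N$.
Summing the linear systems at the quadrature points gives a two-term recurrence, and the bound follows from the norm of one Hermitian matrix.
No canonical form, infinite series, or formula for the filter function is needed, and the constant does not depend on the matrix size.
The original inequality follows for every even $N$, and for odd $N$ under an explicit condition on the parameters.
Whenever that condition fails, we give a counterexample to the original inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A, B \in \mathbb{C}^{n\times n}$ be Hermitian, let $B$ be positive semidefinite of rank $r$, and let the pencil $zB-A$ be regular, that is, $\det(zB-A)\not\equiv 0$.
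The task is to compute rigorous enclosures of those eigenvalues $\lambda_1,\dots,\lambda_t$ of
\begin{equation}
	A\bx = \lambda B\bx, \quad \bx\in\mathbb{C}^n\setminus\{\boldsymbol{0}\},
	\label{eq:gevp}
\end{equation}
repeated according to multiplicity, that lie in an interval $\Omega=[\gamma-\rho,\gamma+\rho]\subset\mathbb{R}$, $\rho>0$.
Eigenvalues are always understood to be finite, and neither end point of $\Omega$ is allowed to be one.
We fix a number $\Delta>\rho$ such that $|\lambda-\gamma|\ge\Delta$ for every eigenvalue $\lambda\notin\Omega$, and put $q=\rho/\Delta$.
These assumptions are in force throughout the paper.

Earlier work related to this study falls into two groups: eigensolvers based on complex moments, and verification methods built on those solvers.
For other verification methods, see the survey~\cite{Rump2010}.

In the first group, Sakurai and Sugiura~\cite{SS2003} reduce \eqref{eq:gevp} by contour integration to a small pencil of Hankel matrices.
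Sakurai and Tadano~\cite{ST2007} use the Rayleigh--Ritz procedure for the reduction.
Ikegami, Sakurai, and Nagashima~\cite{ISN2010} show that the trapezoidal rule on the unit circle acts on the $k$th moment as the filter $x^k/(1+x^N)$.
Imakura, Du, and Sakurai~\cite[Section~3]{IDS2016} show, by means of the Weierstrass canonical form, that the moments remain a block Krylov sequence after quadrature.

In the second group, Imakura, Morikuni, and Takayasu treat the Hankel matrix approach in \cite{IMT2020} and the Rayleigh--Ritz procedure approach in \cite{IMT2023}.
They start from a block $V\in\mathbb{C}^{n\times\ell}$ and compute $m$ moments with $N>2m-1$ quadrature points.
They observe that the only truncation error to be controlled is the contribution $\sM_{k,\tout}$ of the eigenvalues outside $\Omega$ to the blocks of the reduced pencil (see Section~\ref{sec:split}).
Their main result \cite[Theorem~2.4]{IMT2023} is the entrywise inequality
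\begin{equation}
	|\sM_{k,\tout}| \le (r-t)\,\Delta^k\,\frac{q^{2N}}{1-q^{2N}}\,\|V^\hh BV\|_{\mathsf{F}},
	\quad k=0,1,\dots,2m-1,
	\label{eq:IMT}
\end{equation}
with $\Delta$ the distance from $\gamma$ to the nearest eigenvalue outside $\Omega$.
The exponent $2N$ is the reason that their second method needs half as many quadrature points as their first.
The argument in \cite{IMT2023}, which is the only one we know of, has four ingredients.
It diagonalizes the whole pencil by a canonical form, and it evaluates the quadrature at each eigenvalue by geometric series, as in \cite[Section~2]{IMT2020}.
It then compares each outer eigenvalue with the nearest one through a further series, and it bounds the resulting $r-t$ rank-one terms by an estimate from \cite{IMT2020}.

This study replaces these ingredients by a recurrence and one norm estimate.
We prove in Theorem~\ref{th:main} that
\begin{equation}
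	\|\sM_{k,\tout}\|_2 \le \varepsilon^2\Delta^k\,\|V^\hh BV\|_2
	\quad (0\le k<N),
	\qquad
	\varepsilon=
	\begin{cases}
		q^N, & N \text{ even},\\
		q^N/(1-q^N), & N \text{ odd}.
	\end{cases}
	\label{eq:eps}
\end{equation}
The outer eigenvalues are never treated one at a time, and so the factor $r-t$ does not arise.
The bound \eqref{eq:eps} implies \eqref{eq:IMT} provided that
\begin{equation}
	N \text{ is even}
	\quad\text{or}\quad
	r-t\ge\frac{1+q^N}{1-q^N}.
	\label{eq:cond}
\end{equation}
This proviso is absent from \cite{IMT2023}, but it cannot be dropped: for every triple $(N,q,r-t)$ that violates it, \eqref{eq:IMT} has a counterexample.
Thus we obtain \eqref{eq:IMT} for all values of these parameters for which it is true, and the best possible constant for the others.
The values of $N$ tabulated in \cite[Section~3]{IMT2023} are all even.

The tools are known.
The splitting into inner and outer parts comes from \cite{IMT2020,IMT2023}.
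Except for its last step, our recurrence is a form of the Krylov relation in \cite{IDS2016}, and the last step corresponds to the denominator of the filter in \cite{ISN2010}.
The Hermitian matrix that we use is the spectral transformation of Ericsson and Ruhe~\cite{ER1980}; see Stewart~\cite{Stewart2024} for semidefinite $B$.
Our contribution is to run the recurrence backward from its last step and read off the bound.
None of the cited results is assumed in the proofs.

Section~\ref{sec:RR} contains the proof, which is complete at Corollary~\ref{cor:IMT}, followed by its consequences for eigenvalues and eigenvectors.
Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:conc} sums up.

\section{Analysis of the Rayleigh--Ritz procedure approach}\label{sec:RR}
Every eigenvector of \eqref{eq:gevp} satisfies $\bx^\hh B\bx>0$, since otherwise $B\bx=A\bx=\boldsymbol{0}$ and the pencil would be singular.
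As in the definite case, it follows that the eigenvalues are real and that eigenvectors for distinct eigenvalues are $B$-orthogonal.
In particular, the circle $|z-\gamma|=\rho$ contains no eigenvalue.
With $\hat A=A-\gamma B$ and an arbitrary $V\in\mathbb{C}^{n\times\ell}$, the exact moments are
\begin{equation}
	S_k^{\mathrm{ex}}=\frac{1}{2\pi\mathrm{i}}\oint_{|\mu|=\rho}\mu^k(\mu B-\hat A)^{-1}BV\,\mathrm{d}\mu .
	\label{eq:exact}
\end{equation}
We fix integers $m\ge1$ and $N>2m-1$, and omit the superscript $(N)$ used in \cite{IMT2023}.

\subsection{The quadrature rule as a recurrence}
The quadrature points are $\gamma+\omega_j$, where $\omega_j=\rho\exp((2j-1)\pi\mathrm{i}/N)$, $j=1,\dots,N$, are the roots of $\omega^N=-\rho^N$.
The trapezoidal rule replaces \eqref{eq:exact} by
\begin{equation}
	S_k=\frac1N\sum_{j=1}^N\omega_j^{k+1}Y_j,
	\qquad (\omega_jB-\hat A)Y_j=BV,
	\qquad k=0,1,\dots,N-1.
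	\label{eq:Sk}
\end{equation}
The reduced pencil is $S^\hh(A-zB)S$, where $S=[S_0,\dots,S_{m-1}]$.

\begin{lemma}\label{lm:rec}
Extend the sequence \eqref{eq:Sk} by defining $S_N=\rho^N(V-S_0)$.
Then
\begin{equation}
	\hat AS_k=BS_{k+1},\quad k=0,1,\dots,N-1.
	\label{eq:rec}
\end{equation}
\end{lemma}
\begin{proof}
Multiply $\hat AY_j=B(\omega_jY_j-V)$ by $\omega_j^{k+1}/N$ and sum over $j$.
Use $\sum_j\omega_j^{k+1}=0$ if $k<N-1$, and $\omega_j^N=-\rho^N$ if $k=N-1$.
\end{proof}

\subsection{Components inside and outside \texorpdfstring{$\Omega$}{Omega}}\label{sec:split}
Choose a $B$-orthonormal basis of the eigenspace of each eigenvalue in $\Omega$, and collect these vectors in $X_\Omega$.
Then $X_\Omega^\hh BX_\Omega=\I$ and $\hat AX_\Omega=BX_\Omega\Theta$ with $\Theta$ real and diagonal.
Let the columns of $Z$ be any basis of $\ker(X_\Omega^\hh B)$.
The matrix $[X_\Omega,Z]$ is nonsingular, and
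\begin{equation}
	[X_\Omega,Z]^\hh(\hat A-\mu B)[X_\Omega,Z]=(\Theta-\mu\I)\oplus(A'-\mu B'),
	\qquad A'=Z^\hh\hat AZ,\quad B'=Z^\hh BZ.
	\label{eq:block}
\end{equation}
Moreover,
\begin{equation}
	A'-\mu B' \text{ is nonsingular for } |\mu|<\Delta.
	\label{eq:gap}
\end{equation}
Indeed, by \eqref{eq:block}, a null vector $\by\neq\boldsymbol{0}$ would give an eigenvector $Z\by$ with eigenvalue $\gamma+\mu$.
This eigenvalue would lie in $\Omega$ by the choice of $\Delta$, and so $Z\by$ would lie in the range of $X_\Omega$, which is impossible.

Each matrix $W$ with $n$ rows splits uniquely as
\[
	W=W_\tin+W_\tout,\qquad W_\tin=X_\Omega X_\Omega^\hh BW,\qquad W_\tout=ZW'.
\]
For $W=S_k$, this is the splitting of \cite{IMT2023}, because the eigenvectors for eigenvalues outside $\Omega$ lie in the range of $Z$.
Put
\[
	\sM_k=S_0^\hh BS_k,\qquad
	\sM_{k,\tin}=S_{0,\tin}^\hh BS_{k,\tin},\qquad
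	\sM_{k,\tout}=S_{0,\tout}^\hh BS_{k,\tout},
\]
so that $\sM_k=\sM_{k,\tin}+\sM_{k,\tout}$.
Since \eqref{eq:rec} gives $S_i^\hh BS_{j+1}=S_i^\hh\hat AS_j=S_{i+1}^\hh BS_j$, we have
\begin{equation}
	S_i^\hh BS_j=\sM_{i+j},\qquad S_i^\hh\hat AS_j=\sM_{i+j+1},\qquad 0\le i,j<m.
	\label{eq:hankel}
\end{equation}
By \eqref{eq:block}, the recurrence \eqref{eq:rec} holds for the inner and outer parts separately, and hence so does \eqref{eq:hankel}.
Thus $\sM_{k,\tout}$ is the outer part of a block of the reduced pencil, which is the quantity in \eqref{eq:IMT}.

\subsection{Verification of eigenvalues}
We can now bound the truncation error.

\begin{theorem}\label{th:main}
Let $zB-A$ be a regular Hermitian pencil with $B$ positive semidefinite, let $\Omega$ and $\Delta$ be as in Section~\ref{sec:intro}, and let $\varepsilon$ be as in \eqref{eq:eps}.
Then, for every $V$ and $k=0,1,\dots,N-1$,
\begin{equation}
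	\|B^{1/2}S_{k,\tout}\|_2\le\varepsilon\Delta^k\|V^\hh BV\|_2^{1/2},
	\qquad
	\|\sM_{k,\tout}\|_2\le\varepsilon^2\Delta^k\|V^\hh BV\|_2 .
	\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
If $Z$ is empty, the outer parts vanish.
Otherwise, let $R=(B')^{1/2}$ and $K=R(A')^{-1}R$.
The matrix $K$ is Hermitian, and $\det(\I-\mu K)=\det(\I-\mu(A')^{-1}B')\ne0$ for $|\mu|<\Delta$ by \eqref{eq:gap}.
Hence $\|K\|_2\le1/\Delta$.

Put $U_k=RS_k'$.
The outer part of \eqref{eq:rec} is $A'S_k'=B'S_{k+1}'$, which gives $U_k=KU_{k+1}$.
Together with $V=S_0+\rho^{-N}S_N$, this yields
\[
	U_k=K^{N-k}U_N,\qquad RV'=(K^N+\rho^{-N}\I)\,U_N .
\]
The eigenvalues of $K^N+\rho^{-N}\I$ are at least $\rho^{-N}$ if $N$ is even, and at least $\rho^{-N}-\Delta^{-N}$ if $N$ is odd.
In both cases this lower bound equals $1/(\varepsilon\Delta^N)$.
Therefore
\[
	\|U_k\|_2\le\Delta^{k-N}\|U_N\|_2\le\varepsilon\Delta^k\|RV'\|_2\le\varepsilon\Delta^k\|V^\hh BV\|_2^{1/2},
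\]
where the last step uses $V^\hh BV=V_\tin^\hh BV_\tin+(RV')^\hh RV'$.
Both bounds follow, because $S_{k,\tout}^\hh BS_{k,\tout}=U_k^\hh U_k$ and $\sM_{k,\tout}=U_0^\hh U_k$.
\end{proof}

\begin{corollary}\label{cor:IMT}
Suppose that there is an eigenvalue outside $\Omega$ and that \eqref{eq:cond} holds.
Then \eqref{eq:IMT} holds.
\end{corollary}
\begin{proof}
There are at most $r$ eigenvalues, so $r-t\ge1$.
Either alternative in \eqref{eq:cond} then gives $\varepsilon^2\le(r-t)q^{2N}/(1-q^{2N})$.
The spectral norm bounds the modulus of every entry and is at most the Frobenius norm.
\end{proof}

\begin{remark}
The Hankel matrix approach uses $V^\hh BS_k$ in place of $S_0^\hh BS_k$.
The outer part is then $(RV')^\hh U_k$, whose norm is at most $\varepsilon\Delta^k\|V^\hh BV\|_2$.
This proves \cite[Theorem~3.3]{IMT2020} for both parities of $N$, without its factor $r-t$.
The Rayleigh--Ritz procedure doubles the exponent because both factors of $U_0^\hh U_k$ are small.
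\end{remark}

The same recurrence explains why it suffices to enclose the inner parts.
For an eigenpair $(\lambda,\bx)$, it gives $\bx^\hh BS_k=(\lambda-\gamma)^k\bx^\hh BS_0$ for $k\le N$.
Comparing the case $k=N$ with the definition of $S_N$, we recover the filter of \cite{ISN2010}:
\begin{equation}
	\bx^\hh BS_k=(\lambda-\gamma)^k d(\lambda)\,\bx^\hh BV
	\quad(0\le k<N),
	\qquad
	d(\lambda)=\frac{1}{1+((\lambda-\gamma)/\rho)^N}.
	\label{eq:filter}
\end{equation}
The next statement is essentially \cite[Theorems~2.1, 2.2, and~2.5]{IMT2023}.

\begin{theorem}\label{th:inner}
Assume that $S^{\mathrm{ex}}=[S_0^{\mathrm{ex}},\dots,S_{m-1}^{\mathrm{ex}}]$ has rank $t$, and let $W$ be $S^{\mathrm{ex}}$ or $S_\tin$.
Then the regular part of $W^\hh(A-zB)W$ has the eigenvalues $\lambda_1,\dots,\lambda_t$.
If $W^\hh(A-\lambda B)W\by=\boldsymbol{0}$ and $W\by\ne\boldsymbol{0}$, then $(\lambda,W\by)$ is an eigenpair of \eqref{eq:gevp}.
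\end{theorem}
\begin{proof}
Taking determinants in \eqref{eq:block} and using \eqref{eq:gap}, we see that $\Lambda=\Theta+\gamma\I$ has order $t$ and diagonal entries $\lambda_1,\dots,\lambda_t$.
Put $C=X_\Omega^\hh BV$.
By \eqref{eq:block},
\[
	(\mu B-\hat A)^{-1}BV=X_\Omega(\mu\I-\Theta)^{-1}C+Z(\mu B'-A')^{-1}B'V',
\]
and the last term is analytic for $|\mu|<\Delta$.
Hence $S^{\mathrm{ex}}=X_\Omega F$ with $F=[C,\Theta C,\dots,\Theta^{m-1}C]$, whereas \eqref{eq:filter} gives $S_\tin=X_\Omega d(\Lambda)F$.
In either case $W=X_\Omega G$ with $G$ of full row rank $t$.
Thus $W^\hh(A-zB)W=G^\hh(\Lambda-z\I)G$ is congruent to $(\Lambda-z\I)\oplus\mathrm{O}$.
Since $G^\hh$ is injective, the equation for $\by$ implies $\Lambda G\by=\lambda G\by$, and so $AW\by=\lambda BW\by$.
\end{proof}

\subsection{Verification of eigenvectors}
To enclose an eigenvector $S_\tin\by$, one needs a bound for $S_\tout=S-S_\tin$ without the factor $B^{1/2}$.

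\begin{theorem}\label{th:vec}
Under the assumptions of Theorem~\ref{th:main},
\[
	\|S_{k,\tout}\|_2\le\beta\,\varepsilon\Delta^k\|V^\hh BV\|_2^{1/2},\quad k=0,1,\dots,m-1.
\]
Here one may take $\beta=\|B^{-1}\|_2^{1/2}$ if $B$ is positive definite.
In all cases one may take $\beta=(\Delta+|\sigma-\gamma|)\,\|(A-\sigma B)^{-1}B^{1/2}\|_2$, where $\sigma\in\mathbb{C}$ is not an eigenvalue.
\end{theorem}
\begin{proof}
The first choice is immediate from \eqref{eq:main}.
For the second, rewrite the outer part of \eqref{eq:rec} as
\[
	S_{k,\tout}=(A-\sigma B)^{-1}B\bigl(S_{k+1,\tout}+(\gamma-\sigma)S_{k,\tout}\bigr)
\]
and apply \eqref{eq:main} to both terms, noting that $k+1\le m<N$.
\end{proof}

\begin{remark}
The first choice of $\beta$ gives \cite[Theorem~2.7]{IMT2023} for both parities of $N$, without its factor $n-t$.
The second allows singular $B$, which that theorem excludes, at the cost of bounding one resolvent.
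\end{remark}

\subsection{Implementation}
If $\tilde{\sM}_k$ is a computed approximation of $\sM_k$, then, entry by entry,
\[
	|\sM_{k,\tin}-\tilde{\sM}_k|\le|\sM_k-\tilde{\sM}_k|+\varepsilon^2\Delta^k\|V^\hh BV\|_2 .
\]
The first term on the right is a rounding error, which is enclosed by interval arithmetic in \cite[Algorithm~2.1]{IMT2023}.
For $BV\ne\mathrm{O}$, the second is at most a given $\delta>0$ for all $k<2m$ if $N\ge2m$ is even and
\[
	N\ge\frac{\log(c/\delta)}{2\log(\Delta/\rho)},
	\qquad c=\max\{1,\Delta^{2m-1}\}\,\|V^\hh BV\|_2 .
\]
The Frobenius norm may replace the spectral norm here.
The rank of $B$ is not needed, and the matrices $X_\Omega$, $Z$, and $K$ are never computed.

\section{Examples}\label{sec:ex}
The following examples are evaluated exactly.

\subsection{Sharpness and odd \texorpdfstring{$N$}{N}}\label{sec:sharp}
Take $A=\mathrm{diag}(0,-2)$, $B=\I_2$, $\Omega=[-1,1]$, $V=(1,2)^\mathsf{T}$, $m=1$, and $N=3$.
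Then $d(-2)=-1/7$, and \eqref{eq:filter} gives $\sM_{0,\tout}=4/49$.
The right-hand side of \eqref{eq:IMT} is $5/63$, which is smaller.

More generally, given $t,s\ge1$, $N\ge2$, and $\Delta>\rho$, take $m=1$, $\ell=t$, and
\begin{equation}
	A=\gamma\I_t\oplus(\gamma-\Delta)\I_s,\qquad B=\I_{t+s},\qquad
	V=\begin{bmatrix}\eta\I_t\\ E\end{bmatrix},
	\label{eq:family}
\end{equation}
where $\eta>0$ and the only nonzero entry of $E\in\mathbb{R}^{s\times t}$ is $E_{11}=1$.
Here $r-t=s$ and $\operatorname{rank}S^{\mathrm{ex}}=t$.
By \eqref{eq:filter},
\[
	|(\sM_{k,\tout})_{11}|=\Delta^k\,\frac{q^{2N}}{(1+(-q)^N)^2},
\]
while both norms of $V^\hh BV$ tend to $1$ as $\eta\to0$.
For odd $N$, the constant $\varepsilon^2$ in Theorem~\ref{th:main} is therefore best possible.
It exceeds $s\,q^{2N}/(1-q^{2N})$ exactly when \eqref{eq:cond} fails, and in that case \eqref{eq:IMT} is false for small $\eta$.
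For even $N$, our constant is within a factor $(1+q^N)^2$ of the best one.

The step that fails in the proof of \cite[Theorem~2.4]{IMT2023} bounds the square of a geometric series by the sum of the squares of its terms.

\subsection{Effect of the position of the quadrature points}
The filter values printed in \cite[(2.6)]{IMT2023} equal $1/(1-((\lambda-\gamma)/\rho)^N)$, which differs in one sign from \eqref{eq:filter}.
They belong to the points $\omega_j=\rho\exp(2\pi\mathrm{i}j/N)$, rather than to the points specified there and used above.
Our proof covers this reading too.
Now $\omega_j^N=\rho^N$, so Lemma~\ref{lm:rec} holds with $S_N=\rho^N(S_0-V)$.
In the proof of Theorem~\ref{th:main} we get $RV'=(K^N-\rho^{-N}\I)U_N$, and the eigenvalues of $K^N-\rho^{-N}\I$ have modulus at least $\rho^{-N}-\Delta^{-N}$.
Hence \eqref{eq:main} holds with $\varepsilon=q^N/(1-q^N)$ for both parities of $N$.
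The example \eqref{eq:family} with $\gamma+\Delta$ in place of $\gamma-\Delta$ shows that this constant is best possible.
For these points, \eqref{eq:IMT} is thus valid for all pencils and all $V$ exactly under the second alternative in \eqref{eq:cond}.

\subsection{A pencil without a diagonal canonical form}
For $A=\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]\oplus\mathrm{diag}(0,2)$ and $B=\mathrm{diag}(1,0,1,1)$, we have $\det(zB-A)=-z(z-2)$.
This pencil is regular and has $r=3$, but it has only two eigenvalues.
It therefore does not have the diagonal canonical form used in \cite{IMT2020,IMT2023}.
The results of Section~\ref{sec:RR} apply to it without change.

\section{Conclusions}\label{sec:conc}
The moments produced by the trapezoidal rule satisfy a recurrence of length $N$.
Read backward on the $B$-orthogonal complement of the wanted eigenvectors, it is an inverse iteration, and the truncation error bound follows from the norm of the iteration matrix.
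For regular Hermitian pencils with positive semidefinite $B$ and no eigenvalue at an end point of $\Omega$, this proves the inequality of Imakura, Morikuni, and Takayasu for even $N$, with a smaller constant that is independent of the matrix size.
For odd $N$, it gives the best possible constant and shows that their inequality needs the condition \eqref{eq:cond}.
The rate $q^{2N}$ holds in both cases.

\end{document}
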